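# A Short Proof of the Breakdown Point of the k-step Spatial Sign Covariance Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract** Croux, Dehon and Yadine (2010) found that the Sign Covariance Matrix, centered at the spatial median, and each of its k-step versions have breakdown point $\lfloor (n+1)/2\rfloor/n$. This holds in dimension at least two, at samples with no $\lfloor n/2\rfloor+1$ points on a hyperplane. We give a short proof that uses no outside result. One matrix inequality reduces every fixed $k$ to $k=0$, and that case follows from two applications of the triangle inequality. The same argument gives the exact breakdown point at every sample that is not contained in a hyperplane.

**Keywords** Breakdown point · Spatial median · Spatial signs · Tyler's M-estimator

## 1 Introduction

Consider a sample $Y=(y_1,\dots,y_n)$ in $\mathbb R^p$, with $p\ge 2$. Let $\hat\mu$ be its *spatial median*, or $L_1$-median,

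$$\hat\mu\in\operatorname*{argmin}_{\mu}\sum_{i=1}^n\|y_i-\mu\|, \tag{1}$$

and write $r_i=y_i-\hat\mu$ for the residuals. If the minimizer is not unique, any choice is allowed. The *Sign Covariance Matrix* (SCM) and its *k-step version* are

$$\hat\Sigma_0(Y)=\frac1n\sum_{i:\,r_i\ne0}\frac{r_ir_i^t}{\|r_i\|^2},\qquad \hat\Sigma_k(Y)=\frac1n\sum_{i:\,r_i\neq0}\frac{r_ir_i^t}{r_i^t\,\hat\Sigma_{k-1}(Y)^{-1}r_i}\quad(k\ge1). \tag{2}$$

The SCM goes back to Locantore et al (1999), Marden (1999) and Visuri et al (2000). Up to scaling, the recursion in (2) is the algorithm for the M-estimator of Tyler (1987), whose breakdown point is at most $1/p$ (Dümbgen and Tyler 2005). Croux, Dehon and Yadine (2010) proposed to stop after $k$ steps. Their main theorem says that the breakdown point is then $\lfloor (n+1)/2\rfloor/n$, provided no hyperplane contains $\lfloor n/2\rfloor+1$ observations.

Their proof for the SCM fits a least squares hyperplane to every large subsample. It also calls on two outside results: the breakdown point of the spatial median (Lopuhaä and Rousseeuw 1991) and its exact fit property. Raymaekers and Rousseeuw (2019) use the same hyperplane technique for generalized sign covariance matrices. For $k\geq1$, Croux et al indicate an induction in which $\hat\Sigma_k$ is expressed through the SCM of the data standardized by $\hat\Sigma_{k-1}$. Completing that induction takes some care, because the standardization depends on the outliers and does not commute with the spatial median.

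This note proves the theorem without any of these tools. The main simplification is to leave the data untransformed and compare $\hat\Sigma_k$ with $\hat\Sigma_0$ term by term. This shows that the two estimators break down under exactly the same contaminations. For $\hat\Sigma_0$, all we need about the median comes from comparing its objective value with that of one other point: the origin for the lower bound, and the outlier for the upper bound.

The ingredients have precedents. For $k=0$ we keep the plan of Croux et al, which is to bound the center and then to break the estimator with a distant point mass. Our bound on the center is the standard argument for the result of Lopuhaä and Rousseeuw (1991); see also Cohen et al (2016, Lemma 24). Our treatment of the point mass is the equality case of the classical majority theorem of location theory (Witzgall 1964). The closest precedent for the term-by-term comparison is in Tyler and Yi (2020, proofs of Theorems 3.1 and 4.1). They bound Mahalanobis distances by extreme eigenvalues in order to study penalized M-estimators.

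Section 2 states the theorem and reduces it to the SCM, which is treated in the Appendix. Section 3, which the proof does not need, discusses sharpness. Section 4 concludes.

## 2 Breakdown point

Write $\lambda_1(A)\ge\dots\ge\lambda_p(A)$ for the eigenvalues of a symmetric matrix $A$, and $A\preceq B$ if $B-A$ is positive semidefinite. The breakdown point of a scatter estimator $\hat\Sigma$ at the sample $X=(x_1,\dots,x_n)$ is

$$\varepsilon^*(\hat\Sigma,X)=\min_{1\le m\le n}\Big\{\frac mn:\ \sup_Y\,\max\{\lambda_1(\hat\Sigma(Y)),\,\lambda_p(\hat\Sigma(Y))^{-1}\}=\infty\Big\},$$

where $Y$ runs over the samples obtained from $X$ by replacing $m$ observations with arbitrary points. If $\hat\Sigma_0(Y)$ is singular, the recursion (2) cannot start. We count this as breakdown and set $\hat\Sigma_k(Y)=0$ for $k\geq1$.

We begin with the SCM. The proof is in the Appendix.

**Proposition 1** *Let $p\ge2$, and suppose that no hyperplane contains $\lfloor n/2\rfloor+1$ of the observations in $X$. Then*

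$$\varepsilon^*(\hat\Sigma_0,X)=\Big\lfloor \frac{n+1}{2}\Big\rfloor\Big/n .$$

To pass to the k-step estimator, fix any sample $Y$ and put $\lambda=\lambda_p(\hat\Sigma_0)$. We claim that

$$\lambda^{k+1}I\ \preceq\ \hat\Sigma_k\ \preceq\ \hat\Sigma_0\ \preceq\ I\qquad\text{for all }k\ge0. \tag{3}$$

The last inequality holds because $\hat\Sigma_0$ has trace at most one. The others are trivial if $k=0$ or $\lambda=0$. If $\lambda>0$ and (3) holds for $k-1$, then $\lambda^kI\preceq\hat\Sigma_{k-1}\preceq I$, so

$$\|r_i\|^2\ \le\ r_i^t\hat\Sigma_{k-1}^{-1}r_i\ \le\ \lambda^{-k}\|r_i\|^2 .$$

Inserting this in (2) gives $\lambda^k\hat\Sigma_0\preceq\hat\Sigma_k\preceq\hat\Sigma_0$. Since $\hat\Sigma_0\succeq\lambda I$, this proves (3).

By (3), $\lambda_1(\hat\Sigma_k)\le1$ and $\lambda^{k+1}\le\lambda_p(\hat\Sigma_k)\le\lambda$. Over any family of samples, $\lambda_p(\hat\Sigma_k)$ is therefore bounded away from zero if and only if $\lambda_p(\hat\Sigma_0)$ is. Hence

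$$\varepsilon^*(\hat\Sigma_k,X)=\varepsilon^*(\hat\Sigma_0,X)\qquad\text{for every } X \text{ and every }k. \tag{4}$$

Together with Proposition 1, this proves the theorem of Croux et al.

**Proposition 2** *Let $p\ge2$, and suppose that no hyperplane contains $\lfloor n/2\rfloor+1$ of the observations in $X$. Then, for every fixed $k\ge1$,*

$$\varepsilon^*(\hat\Sigma_k,X)=\Big\lfloor \frac{n+1}{2}\Big\rfloor\Big/n .$$

## 3 Sharpness

The proof also shows what happens when the hyperplane condition fails. The following extension is proved in the Appendix.

**Proposition 3** *Let $p\ge2$, let $h$ be the largest number of observations of $X$ on one hyperplane, and suppose that $h<n$. Then, for every fixed $k\ge0$,*

$$\varepsilon^*(\hat\Sigma_k,X)=\min\Big\{\Big\lfloor \frac{n+1}{2}\Big\rfloor,\ n-h\Big\}\Big/n .$$

Among such samples, the condition $h\le\lfloor n/2\rfloor$ of Propositions 1 and 2 is thus necessary as well as sufficient.

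The restriction $p\ge2$ is implicit in Croux et al and cannot be dropped. For $p=1$ the SCM is the fraction of nonzero residuals, so its breakdown point at $n\geq2$ distinct observations is $(n-1)/n$.

The exponent in (3) is exact. Let $e_1,\dots,e_p$ be the standard basis, and split a fraction $\pi_j>0$ of the sample equally between $e_j$ and $-e_j$, for each $j$. Then $\hat\mu=0$, and (2) gives $\hat\Sigma_k=\operatorname{diag}(\pi_1^{k+1},\dots,\pi_p^{k+1})$.

Finally, Proposition 2 does not depend on the convention for a singular SCM. Any $p$ points lie on a hyperplane, so its hypothesis forces $\lfloor n/2\rfloor\ge p$. In the upper bound of the Appendix we may therefore retain $p$ affinely independent observations and take $z$ off their hyperplane. The residuals then span $\mathbb R^p$, and every $\hat\Sigma_k$ is invertible by (3).

## 4 Conclusion

The breakdown theorem for the k-step SCM rests on three elementary facts.

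- A strict majority of good observations keeps the median bounded.
- A distant point mass holding at least half of the sample makes all nonzero residuals nearly parallel.
- The smallest eigenvalue of $\hat\Sigma_k$ lies between that of the SCM and its $(k+1)$th power.

The last fact uses no property of the spatial median. Equality (4) thus holds for any location estimator, as long as the same center is used in all steps.

The lower bound in (3) tends to zero as $k$ grows, so it says nothing about the fully iterated estimator. We have not considered versions that update the center or add weights, nor the efficiency calculations of Croux et al.

## Appendix

*Proof of Proposition 1.* Since $\hat\Sigma_0\preceq I$, only the smallest eigenvalue matters. Let $Y$ arise from $X$ by replacing $m$ observations, let $G$ be the set of the $n-m$ retained indices, and let $\hat\mu$ be any spatial median of $Y$. Put $M=\sum_{i=1}^n\|x_i\|$.

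*Lower bound: no breakdown for $m<n/2$.* By the triangle inequality, $\|y_i-\hat\mu\|-\|y_i\|$ is at least $\|\hat\mu\|-2\|x_i\|$ for $i\in G$, and at least $-\|\hat\mu\|$ for $i\notin G$. Comparing $\hat\mu$ with the origin in (1) gives

$$0\ \ge\ \sum_{i=1}^n\big(\|y_i-\hat\mu\|-\|y_i\|\big)\ \ge\ (n-2m)\|\hat\mu\|-2M .$$

Hence $\|\hat\mu\|\le2M$, and $\|x_i-\hat\mu\|\le3M$ for all $i$. Keep only the terms of (2) with $i\in G$, and recall that a sum of squares is smallest about the mean $\bar x_G$ of the retained points. This gives

$$9nM^2\,\hat\Sigma_0(Y)\ \succeq\ \sum_{i\in G}(x_i-\hat\mu)(x_i-\hat\mu)^t\ \succeq\ \sum_{i\in G}(x_i-\bar x_G)(x_i-\bar x_G)^t .$$

The last matrix is positive definite, because the $n-m\geq\lfloor n/2\rfloor+1$ retained points do not lie on a hyperplane. It depends only on $X$ and $G$, and there are finitely many sets $G$. So $\lambda_p(\hat\Sigma_0(Y))$ is bounded away from zero.

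*Upper bound: breakdown for $m=\lfloor (n+1)/2\rfloor$.* Move $m$ observations to one point $z$ with $\|z\|>M$. Here $m\ge|G|\ge1$, so comparing $\hat\mu$ with $z$ in (1) gives

$$\sum_{i\in G}\big(\|x_i-\hat\mu\|+\|\hat\mu-z\|\big)\ \le\ \sum_{i=1}^n\|y_i-\hat\mu\|\ \le\ \sum_{i\in G}\|x_i-z\| .$$

The triangle inequality must then be an equality for each $i\in G$, so $\hat\mu$ lies on every segment $[x_i,z]$ with $i\in G$. Every residual of $Y$ is therefore a multiple of one of the vectors $x_i-z$, $i\in G$. For a unit vector $u$ orthogonal to $z$, which exists because $p\geq2$, we obtain

$$\lambda_p(\hat\Sigma_0(Y))\ \le\ u^t\hat\Sigma_0(Y)u\ \le\ \max_{i\in G}\frac{(u^tx_i)^2}{\|x_i-z\|^2}\ \le\ \frac{M^2}{(\|z\|-M)^2}.$$

The right-hand side tends to zero as $\|z\|\to\infty$. $\square$

*Proof of Proposition 3.* By (4) we may take $k=0$. The lower bound above uses only $m<n/2$ and $n-m>h$, and the upper bound does not use the hyperplane condition. It remains to show that $n-h$ replacements cause breakdown.

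Take a hyperplane $H$ containing $h$ observations, and move the others into $H$. Then $\hat\mu\in H$, since projecting an outside point onto $H$ shortens all its distances to the data. All residuals are parallel to $H$, so $\hat\Sigma_0$ is singular. $\square$

## References

1. Cohen, M.B., Lee, Y.T., Miller, G., Pachocki, J. and Sidford, A., Geometric median in nearly linear time, arXiv:1606.05225 (2016)
2. Croux, C., Dehon, C. and Yadine, A., The k-step spatial sign covariance matrix, CentER Discussion Paper 2010-41, Tilburg University (2010). Published in Advances in Data Analysis and Classification, 4, 137-150. Our comparisons refer to the discussion paper, where "$k\le1$" in Proposition 2 is a misprint for "$k\ge1$".
3. Dümbgen, L. and Tyler, D.E., On the breakdown properties of some multivariate M-functionals, Scandinavian Journal of Statistics, 32, 247-264 (2005)
4. Locantore, N., Marron, J.S., Simpson, D.G., Tripoli, N., Zhang, J.T. and Cohen, K.L., Robust principal component analysis for functional data, Test, 8, 1-28 (1999)
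5. Lopuhaä, H.P. and Rousseeuw, P.J., Breakdown points of affine equivariant estimators of multivariate location and covariance matrices, Annals of Statistics, 19, 229-248 (1991)
6. Marden, J.I., Some robust estimates of principal components, Statistics and Probability Letters, 43, 349-359 (1999)
7. Raymaekers, J. and Rousseeuw, P.J., A generalized spatial sign covariance matrix, Journal of Multivariate Analysis, 171, 94-111 (2019)
8. Tyler, D.E., A distribution-free M-estimator of multivariate scatter, Annals of Statistics, 15, 234-251 (1987)
9. Tyler, D.E. and Yi, M., Breakdown points of penalized and hybrid M-estimators of covariance, arXiv:2003.00078 (2020)
10. Visuri, S., Koivunen, V. and Oja, H., Sign and rank covariance matrices, Journal of Statistical Planning and Inference, 91, 557-575 (2000)
11. Witzgall, C., Optimal location of a central facility: mathematical models and concepts, National Bureau of Standards Report 8388 (1964)
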